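# ON THE MINIMAL DIMENSION OF LOCALLY CONSTRUCTED ALGEBRAIC COARSE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a Schwarz coarse space can be when its vectors are computed from nearby rows of a symmetric positive definite matrix. For matrices with smallest eigenvalue at least $\sigma$, and coarse vectors supported in disjoint cells, we identify an optimal local construction. On every matrix, it uses no more vectors than any construction that reads the same rows and guarantees a given block Jacobi approximation constant on this class. It attains that constant up to a coloring factor.

We then consider a family of nearest-neighbor M-matrices on a periodic grid in dimension $d\ge2$, with $N$ subdomains of side $m$. Each member has a scalable coarse space with one vector per subdomain, but local constructions need many more. With $m$ and the reading distance fixed, and vectors supported in single subdomains, scalability on the family requires as many vectors as there are interface unknowns in almost every subdomain, even for the constant-coefficient matrix. With one vector fewer per subdomain, conjugate gradients need $\Omega(N^{1/d}/\log N)$ iterations on some member. For minimal overlap and a condition number $O(m)$, we determine the optimal number of vectors per subdomain, up to multiplicative and additive constants, in terms of the support size and the reading distance. When both are fixed, it is of order $\min\{m,\log N\}^{d-1}$.

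**Key words.** preconditioners, domain decomposition, algebraic coarse spaces, local SPSD splitting, lower bounds

**AMS subject classifications.** 65F08, 65F10, 65N55

## 1. Introduction

Consider the solution of

$$Ax=b \tag{1.1}$$

by the conjugate gradient (CG) method, where $A\in\mathbb R^{n\times n}$ is sparse and symmetric positive definite (SPD). A Schwarz preconditioner is called scalable if the preconditioned condition number stays bounded as the number $N$ of subdomains grows. This usually requires a coarse space. The GenEO method [15] obtains a small one from local eigenvalue problems, but it needs unassembled finite element matrices.

Al Daas and Grigori [1] asked for a construction that is local and uses only the entries of $A$. They introduced local symmetric positive semidefinite (SPSD) splittings and showed that all of them lie between two extremes. The upper splitting gives the fewest coarse vectors and requires a global Schur complement. The lower splitting is local and gives at least one vector per interface unknown. They proposed a local heuristic between the two and left its analysis open.

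Later work gave local splittings for normal equations [5], diagonally dominant matrices [4], and matrices with a known Gram factor [13]. Heinlein and Smetana [12] gave a local algebraic construction for planar diffusion problems. General SPD matrices are treated by local square roots in [2], by a truncated harmonic extension operator in [3], and by an additional, globally computed coarse space in [9]. These results leave a basic question open. Can a local construction that is robust for all SPD matrices be as economical as GenEO?

We show that it cannot, and we determine the cost. There are three main results.

1. **An optimal local construction** (Theorem 3.3). Suppose that the coarse vectors are supported in disjoint cells, and that a bound on the block Jacobi approximation constant must hold for all $A\succeq\sigma I$. Then every local construction is a filtering construction, in the sense of [1], for one particular splitting: the lower splitting of $A-\sigma I$, shifted back by $\sigma$. The smallest filtering spaces are therefore optimal on every matrix, up to a coloring factor in the bound.

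2. **The whole interface is needed** (Theorems 4.5 and 4.6). We use a family $\mathcal G$ of periodic grid matrices that differ from the discretization of $-\Delta+1$ only on the diagonal. One vector per subdomain suffices for each of them. Fix the subdomain size, and consider a local construction with fixed reading distance and vectors supported in single subdomains. Suppose that, on the constant-coefficient matrix, it uses fewer vectors than interface unknowns in a fixed fraction of the subdomains. Then its condition number is $\Omega(N^{2/d})$ on some member of $\mathcal G$. This is the order obtained without any coarse space.

3. **The sharp trade-off** (Theorem 5.2). Let the subdomains have side $m$ and at most one layer of overlap. Attach the coarse vectors to cubes of $s^d$ subdomains, and let them be computed from $\rho$ surrounding layers of such cubes. The number of vectors per subdomain needed for a condition number $O(m)$ on $\mathcal G$, plus one, is of order
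$$1+\frac1{s^d}\min\Big\{sm,\ \frac{\log N}{\log(\rho+1)}\Big\}^{d-1}. \tag{1.2}$$
The construction in item 1 attains this order, also for rough coefficients of bounded contrast.

With parameters fixed in advance, the approximate splitting of [1, section 4.3] and the constructions of [2, 3, 4, 12] are local in our sense. Our lower bounds concern guarantees that cover $\mathcal G$. They do not restrict methods intended only for a class with a known near-null vector, such as diagonally dominant M-matrices.

The closest lower bound that we know is due to Ye [16]. It shows that deterministic multiscale spaces with fixed support, local dimension, and access to the coefficient have a worst-case energy error of order one. That result does not obstruct preconditioning, since the standard coarse finite element space is scalable for the coefficients considered there. Like [16], and like lower bounds in distributed computing [14], our proof compares inputs that agree locally. We produce them by the classical ground state transformation. The sensitivity of standard interpolation to diagonal scaling is well known and is one motivation for adaptive multigrid [7]. Here we show that no local formula removes it, and we quantify the loss.

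For the upper bound, our eigenvalue problem is related to those in [3, 6, 12]. Its dimension is estimated by the iteration of Babuška and Lipton [6]. The resulting exponent $1/(d-1)$ was established in the continuous setting by Hauck, Ma, and Peterseim [10]; see also [8]. We prove the discrete version that we need and do not claim this exponent as new.

Section 2 collects the background. Section 3 introduces the optimal local splitting. Section 4 contains the lower bounds, including versions for CG, multigrid, and randomized constructions. Section 5 proves (1.2), and section 6 concludes.

**Notation.** For an index set $X$, let $R_X=I(X,:)$ and $I_X=R_X^\top R_X$. The Euclidean norm is $\|\cdot\|$, and $\preceq$ is the semidefinite order. Products and quotients of vectors are taken entrywise.

The unknowns are partitioned into subdomains $\mathcal N_{j,0}$, $1\le j\le N$. Adding $\delta\ge0$ layers in the graph of $A$ gives the overlapping subdomains $\mathcal N_j$, with restrictions $R_j$. The subdomains are grouped into disjoint *cells* $\Omega_i$, $1\le i\le N_c$, to which the coarse vectors are attached. The usual case is one subdomain per cell.

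If the columns of $R_0^\top$ form a basis of the coarse space $\mathcal S$, we set

$$M_1^{-1}=\sum_{j=1}^NR_j^\top(R_jAR_j^\top)^{-1}R_j,\qquad M_2^{-1}=R_0^\top(R_0AR_0^\top)^{-1}R_0+M_1^{-1}.$$

We write $\kappa(A,\mathcal S)$ for the spectral condition number of $M_2^{-1}A$. The block Jacobi matrix and the associated approximation constant are

$$B=\sum_{j=1}^NI_{\mathcal N_{j,0}}AI_{\mathcal N_{j,0}},\qquad K(A,\mathcal S)=\max_{u\ne0}\frac{\operatorname{dist}_B(u,\mathcal S)^2}{u^\top Au},$$

where $\operatorname{dist}_B$ is the distance in the $B$-norm.

## 2. Background

### 2.1. Two-level additive Schwarz preconditioner

Let $k_c$ be the number of colors needed so that overlapping subdomains of one color are mutually $A$-orthogonal.

**Lemma 2.1.** *For every coarse space $\mathcal S$,*

$$\kappa(A,\mathcal S)\le(k_c+1)\big(2+(2k_c+1)K(A,\mathcal S)\big). \tag{2.1}$$

*For every nonzero $f\perp\mathcal S$,*

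$$\kappa(A,\mathcal S)\ge\frac{f^\top A^{-1}f}{f^\top M_1^{-1}f}. \tag{2.2}$$

*If $\delta=0$, then $\kappa(A,\mathcal S)\ge K(A,\mathcal S)$.*

*Proof.* We use two facts from [1, Lemmas 2.2, 2.7, and 2.8]. First, $\lambda_{\max}(M_2^{-1}A)\le k_c+1$. Second, suppose that every $u$ can be written as $u_0+\sum_jR_j^\top u_j$, with $u_0\in\mathcal S$ and $\sum_j\|R_j^\top u_j\|_A^2\le K\|u\|_A^2$. Then $\lambda_{\min}(M_2^{-1}A)\ge(2+(2k_c+1)K)^{-1}$. To obtain (2.1), let $u_0$ be the $B$-orthogonal projection of $u$ on $\mathcal S$, and split $u-u_0$ over the nonoverlapping subdomains.

The operator $M_2^{-1}A$ is a sum of $A$-orthogonal projections, so its largest eigenvalue is at least one. Its smallest eigenvalue is at most $f^\top M_2^{-1}f/f^\top A^{-1}f$. Since $R_0f=0$, this proves (2.2).

If $\delta=0$, then $M_1=B$. Take $f=B(u-u_0)$, which is orthogonal to $\mathcal S$. We have $f^\top B^{-1}f=f^\top u=\operatorname{dist}_B(u,\mathcal S)^2$ and $f^\top A^{-1}f\ge(f^\top u)^2/u^\top Au$. The last claim follows from (2.2). ∎

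### 2.2. Model problems

Sections 4 and 5 use the periodic grid $(\mathbb Z/Lm\mathbb Z)^d$, $d\ge2$, with nearest-neighbor edges and graph Laplacian $\mathcal L$. The subdomains are $N=L^d$ cubes with $m$ points per side, where $L\ge8$. We assume

$$0\le\delta\le m,\qquad0<\sigma\le m^{-2},\qquad\text{and set}\quad\Lambda=\frac1{\sigma m^2}.$$

The choice $\sigma=(Lm)^{-2}$ corresponds to $-\Delta+1$ on the unit torus and gives $\Lambda=N^{2/d}$. This is the choice used in the abstract and the introduction.

Define

$$A_\varphi=\mathcal L-\operatorname{diag}\Big(\frac{\mathcal L\varphi}{\varphi}\Big)+\sigma I,\qquad\mathcal G=\big\{A_\varphi:\ \|\varphi-1\|_\infty\le\tfrac1{10}\big\}.$$

The constant-coefficient member is $A_1=\mathcal L+\sigma I$. Summing the identity

$$(\varphi_xz_x-\varphi_yz_y)^2-(\varphi_xz_x^2-\varphi_yz_y^2)(\varphi_x-\varphi_y)=\varphi_x\varphi_y(z_x-z_y)^2 \tag{2.3}$$

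over the edges $xy$ gives

$$(\varphi z)^\top A_\varphi(\varphi z)=\sum_{xy}\varphi_x\varphi_y(z_x-z_y)^2+\sigma\|\varphi z\|^2. \tag{2.4}$$

Thus every $A_\varphi$ has smallest eigenvalue $\sigma$, with eigenvector $\varphi$.

The upper bounds hold for a larger class. Fix $\nu\ge2$. Let $\mathcal D\supset\mathcal G$ consist of the matrices $A\succeq\sigma I$ that have a representation

$$(\varphi z)^\top A(\varphi z)=\sum_{xy}a_{xy}(z_x-z_y)^2+\sum_x\gamma_xz_x^2, \tag{2.5}$$

with $a_{xy},\varphi_x\in[1/\nu,\nu]$ and $0\le\gamma_x\le\nu m^{-2}$. Unless stated otherwise, the positive constants $c,C,C_0,\dots$ depend only on $d$ and $\nu$.

For a cube $Q$, let $\partial Q$ be its outermost layer of points and call the other points interior. Set $E_Q(z)=\sum_{xy\subset Q}(z_x-z_y)^2$. If $Q$ has side $\ell$ and $z$ has mean zero on $Q$, the discrete Poincaré and trace inequalities read

$$\|I_Qz\|^2\le C\ell^2E_Q(z),\qquad\|I_{\partial Q}z\|^2\le C\ell E_Q(z). \tag{2.6}$$

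**Lemma 2.2.** *Let $A\in\mathcal D$ and let $Q$ be a nonoverlapping subdomain. Then*

$$\operatorname{dist}_B\big(I_Q(\varphi z),\operatorname{span}\{I_Q\varphi\}\big)^2\le Cm\,E_Q(z)\quad\forall z.$$

*In particular, the $N$ vectors $I_Q\varphi$ span a coarse space with $\kappa\le Cm$.*

*Proof.* Let $\bar z$ be the mean of $z$ on $Q$, and apply (2.5) to $I_Q(z-\bar z)$. The edges inside $Q$ contribute at most $CE_Q(z)$. By (2.6), the edges leaving $Q$ contribute at most $CmE_Q(z)$, and the last sum at most $CE_Q(z)$. For the second claim, sum over $Q$ and use (2.1), noting that $k_c\le C$. ∎

**Lemma 2.3.** *Let $A\in\mathcal G$. Then $f^\top M_1^{-1}f\le Cm^2\|f\|^2$ for all $f$. If $f$ is supported in $\Sigma=\{x:x_d\in m\mathbb Z\}$, then $f^\top M_1^{-1}f\le C(\delta+1)\|f\|^2$.*

*Proof.* Let $v=\varphi z$ be supported in $\mathcal N_j$. On a line in direction $d$, its support lies in an interval $[km-\delta,(k+1)m-1+\delta]$ of at most $3m$ points. This interval contains at most three points of $\Sigma$, each within distance $\delta+1$ of its complement. Telescoping $z$ along the line and using (2.4) gives

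$$\|v\|^2\le Cm^2v^\top Av,\qquad\|I_\Sigma v\|^2\le C(\delta+1)v^\top Av.$$

The $j$th term of $f^\top M_1^{-1}f$ is the maximum of $(f^\top v)^2/v^\top Av$ over such $v$. Each point belongs to at most $3^d$ overlapping subdomains, so summation proves both bounds. ∎

## 3. The optimal local SPSD splitting

In this section the matrix and the partition are arbitrary. Fix $\sigma>0$, and let $\mathcal A_\sigma$ be the set of symmetric $n\times n$ matrices with $A\succeq\sigma I$. We first determine how much of the energy of $A$ can be certified from a subset of its rows.

For an index set $W$, let $\overline W$ be the union of $W$ and its neighbors in the graph of $A$. With $X=A-\sigma I$ and $\dagger$ denoting the pseudoinverse, define the *shifted lower splitting*

$$\tilde A_W=X_W+\sigma I_{\overline W},\qquad X_W=XR_W^\top(R_WXR_W^\top)^\dagger R_WX. \tag{3.1}$$

This matrix is supported in $\overline W\times\overline W$ and depends only on $R_WA$ and $\sigma$. As $\sigma\to0$, it tends to the lower splitting [1, (4.5)].

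**Lemma 3.1.** *Let $A\in\mathcal A_\sigma$.*

1. *We have $R_W\tilde A_W=R_WA$ and $\sigma I_{\overline W}\preceq\tilde A_W\preceq A$.*
2. *There is $A'\in\mathcal A_\sigma$ with $R_WA'=R_WA$ and $I_{\overline W}A'I_{\overline W}=\tilde A_W$.*
3. *Suppose that sets $W_J$ are colored with $\chi$ colors so that the $\overline W_J$ of each color are disjoint. Then $\sum_J\tilde A_{W_J}\preceq\chi A$.*

*Proof.* We have $X_W=X^{1/2}\Pi_WX^{1/2}$, where $\Pi_W$ is the orthogonal projection on the range of $X^{1/2}R_W^\top$. Hence $0\preceq X_W\preceq X$ and $R_WX_W=R_WX$. This proves the first assertion, and the second with $A'=X_W+\sigma I$.

If $\overline W$ and $\overline{W'}$ are disjoint, then $R_WXR_{W'}^\top=0$, so $\Pi_W\Pi_{W'}=0$. The sum over one color is therefore at most $X+\sigma I=A$. ∎

Group the cells into disjoint *clusters* $J$. Give each cluster a *window* $W_J$, which is any index set containing its cells.

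**Definition 3.2.** *A windowed rule assigns to each $A\in\mathcal A_\sigma$ and each cell a space $Z_i(A)$ of vectors supported in $\Omega_i$. For $i\in J$, this space may depend on $A$ only through $R_{W_J}A$. The coarse space is $\mathcal S(A)=\bigoplus_iZ_i(A)$.*

*A family of spaces $(Z_i)_{i\in J}$, supported in the respective cells, is $\tau$-filtering if*

$$\sum_{i\in J}\operatorname{dist}_B(I_{\Omega_i}u,Z_i)^2\le\tau\,u^\top\tilde A_{W_J}u\quad\forall u\in\mathbb R^n. \tag{3.2}$$

*We denote by $k_J(A,\tau)$ the least value of $\sum_{i\in J}\dim Z_i$ among such families.*

Inequality (3.2) is the filtering property of [1], imposed on a cluster. There it is a sufficient condition for robustness. For the splitting (3.1) it is also necessary, however the rule computes its vectors.

**Theorem 3.3.** *Let $\tau>0$.*

1. *Suppose that a windowed rule satisfies $K(A,\mathcal S(A))\le\tau$ for all $A\in\mathcal A_\sigma$. Then, for every $A\in\mathcal A_\sigma$ and every $J$, its spaces are $\tau$-filtering. In particular,*
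$$\sum_{i\in J}\dim Z_i(A)\ge k_J(A,\tau).$$
*The same holds if $\delta=0$ and the rule satisfies $\kappa(A,\mathcal S(A))\le\tau$ on $\mathcal A_\sigma$.*

2. *There is a windowed rule that uses exactly $k_J(A,\tau)$ vectors in each cluster and satisfies*
$$K(A,\mathcal S(A))\le\chi\tau,\qquad\kappa(A,\mathcal S(A))\le(k_c+1)\big(2+(2k_c+1)\chi\tau\big)$$
*for every $A\in\mathcal A_\sigma$ and every overlap, with $\chi=\chi(A)$ as in Lemma 3.1.*

*Proof.* Fix $A$ and $J$, and take $A'$ from Lemma 3.1 with $W=W_J$. On the cells of $J$, the matrices $A$ and $A'$ have the same block Jacobi matrix, and the rule returns the same spaces. The squared distance to the coarse space is a sum over the cells. Apply the guarantee for $A'$ to $I_{\overline W}u$, and discard the cells outside $J$. The result is (3.2). The statement about $\kappa$ follows from Lemma 2.1.

For the second assertion, all data in (3.2) are determined by $R_{W_J}A$. Filtering families exist, since the full spaces form one. Selecting one of least dimension therefore defines a windowed rule. Summing (3.2) over $J$ and using Lemma 3.1 gives $K\le\chi\tau$. Now apply (2.1). ∎

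We call this construction the *minimal rule*. For single cells it reduces to an eigenvalue problem.

**Proposition 3.4.** *Let $J=\{i\}$ and $W=W_J$. On the vectors supported in $\overline W$, consider*

$$I_{\Omega_i}BI_{\Omega_i}u_k=\lambda_k\tilde A_Wu_k. \tag{3.3}$$

*Then $Z_i=\operatorname{span}\{I_{\Omega_i}u_k:\lambda_k>\tau\}$ is $\tau$-filtering and has the least possible dimension.*

*Proof.* The matrix $\tilde A_W$ is definite on these vectors. Expanding $I_{\overline W}u$ in an $\tilde A_W$-orthonormal eigenbasis and removing the terms with $\lambda_k>\tau$ proves (3.2).

Conversely, let $Z$ be $\tau$-filtering. The vectors $u$ for which $I_{\Omega_i}u$ is $B$-orthogonal to $Z$ form a subspace of codimension at most $\dim Z$. On it, the Rayleigh quotient of (3.3) is at most $\tau$. Hence at most $\dim Z$ eigenvalues exceed $\tau$. ∎

*Remark 3.5.* For larger clusters, the standard trace relaxation loses only factors of two. Put $B_i=R_{\Omega_i}BR_{\Omega_i}^\top$, and minimize $\sum_{i\in J}\operatorname{tr}Y_i$ subject to $0\preceq Y_i\preceq I$ and

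$$\sum_{i\in J}R_{\Omega_i}^\top B_i^{1/2}(I-Y_i)B_i^{1/2}R_{\Omega_i}\preceq\tau\tilde A_{W_J}.$$

A filtering family gives feasible projections, so the minimum is at most $k_J(A,\tau)$. The spectral projection $\Pi_i$ of $Y_i$ for $(1/2,1]$ satisfies $I-\Pi_i\preceq2(I-Y_i)$. The ranges of $R_{\Omega_i}^\top B_i^{-1/2}\Pi_i$ are thus $2\tau$-filtering, with total dimension at most $2k_J(A,\tau)$.

## 4. Lower bounds for locally constructed coarse spaces

The matrix $A'$ used above may have a dense block on the neighbors of a window, and it may have no small coarse space at all. We now show that the obstruction persists in $\mathcal G$. There the graph is fixed, and Lemma 2.2 provides a small coarse space.

Let the cells be cubes of side $w=sm$, where $s$ divides $L$, so that $N_c=N/s^d$. Distances between cells are measured in the maximum norm on the periodic grid of cells. Let $U_i^t$ be the union of the cells at distance at most $t$ from cell $i$. Fix an integer $\rho\ge1$, put $r=\rho+2$, and assume $L/s\ge2r+2$.

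**Definition 4.1.** *A rule of horizon $\rho$ assigns to each matrix, in a class containing $\mathcal G$, spaces $Z_i(A)$ of vectors supported in $U_i^1$. The space $Z_i(A)$ may depend on $A$ only through the rows in $U_i^\rho$. The coarse space is $\mathcal S(A)=\sum_iZ_i(A)$. The rule has disjoint supports if each $Z_i(A)$ is supported in $\Omega_i$.*

The rule may know the geometry and all the parameters, including the exact smallest eigenvalue $\sigma$. Its computing time is not restricted.

### 4.1. Hiding the lowest eigenvector

A function is called harmonic at $x$ if its graph Laplacian vanishes at $x$. Wherever $\varphi$ is harmonic, the rows of $A_\varphi$ equal those of $A_1$.

**Definition 4.2.** *A probe of size $q$ and growth $\Gamma$ consists of a subset $F$ of a cell $\Omega_i$ and functions $h_1,\dots,h_q$ on $U_i^r$ with the following properties:*

- *each $h_l$ is harmonic at the interior points of $U_i^r$;*
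- *the restrictions of the $h_l$ to $F$ are orthonormal;*
- *$\|h_l\|_\infty\le\Gamma|F|^{-1/2}$ for all $l$.*

*We translate the probe to every cell and write $F_i$ and $h_{i,l}$. For a given rule, cell $i$ is deficient if $\dim I_{F_i}\mathcal S(A_1)<q$.*

Set $\alpha=|F|^{1/2}/(10\Gamma)$, so that $\|\alpha h_l\|_\infty\le1/10$.

**Lemma 4.3.** *Fix a rule of horizon $\rho$ and a deficient cell $i$. There are an index $l_i$, a sign $\xi_i$, and a unit vector $f_i$ supported in $F_i$ with the following property. If $A_\varphi\in\mathcal G$ and $\varphi=1+\xi_i\alpha h_{i,l_i}$ on $U_i^r$, then*

$$f_i\perp\mathcal S(A_\varphi),\qquad f_i^\top\varphi\ge\alpha q^{-1/2}. \tag{4.1}$$

*Proof.* By deficiency, the span of the $I_{F_i}h_{i,l}$ contains a unit vector $f_i\perp\mathcal S(A_1)$. By orthonormality, $|f_i^\top h_{i,l_i}|\ge q^{-1/2}$ for some $l_i$. For one of the two signs, $|f_i^\top(1+\xi_i\alpha h_{i,l_i})|\ge\alpha q^{-1/2}$. Changing the sign of $f_i$ if necessary gives the inequality in (4.1).

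Since $\varphi$ is harmonic on $U_i^{\rho+1}$, the rows of $A_\varphi$ and $A_1$ agree there. Hence $Z_j(A_\varphi)=Z_j(A_1)$ for all cells $j$ at distance at most one from $i$. All other spaces vanish on $F_i$. This proves the orthogonality. ∎

We next place such functions at many cells, in a way that does not depend on the rule.

**Proposition 4.4.** *For every probe there is a random matrix $A\in\mathcal G$ with the following property. Let a rule of horizon $\rho$ have at least $\theta N_c$ deficient cells, where $\theta>0$, and put*

$$\mu=\frac{\theta N_c}{2q(8r+1)^{2d}}.$$

*With probability at least $1-e^{-\mu/8}>0$, there is a nonzero $f\perp\mathcal S(A)$, supported in $\bigcup_iF_i$, such that*

$$f^\top A^{-1}f\ge\frac{c\,\theta\,|F|}{\sigma\,w^d\,q^2\,\Gamma^2\,r^{2d}}\,\|f\|^2. \tag{4.2}$$

*Proof.* Give each cell a label in $[0,1]$, an index $l\in\{1,\dots,q\}$, and a sign $\xi$, all uniform and independent. Call a cell active if its label is the smallest within distance $2r$. The sets $U_i^r$ of the active cells are disjoint. Put $\varphi=1+\xi\alpha h_{i,l}$ on each of them, with the index and sign of that cell, and put $\varphi=1$ elsewhere. Let $A=A_\varphi$.

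Given the rule, choose a maximal set of deficient cells at mutual distances greater than $4r$. It has at least $\theta N_c/(8r+1)^d$ members. Call a member $i$ successful if it is active and its index and sign are those of Lemma 4.3. This event has probability at least $(4r+1)^{-d}/(2q)$. It depends only on the variables within distance $2r$ of $i$, so these events are independent. The number $Y$ of successful cells has mean at least $\mu$. By the Chernoff bound, $Y>\mu/2$ with probability at least $1-e^{-\mu/8}$.

In that case, let $f$ be the sum of the $f_i$ over the successful cells. Then $f\perp\mathcal S(A)$, $\|f\|^2=Y$, and $f^\top\varphi\ge Y\alpha q^{-1/2}$. Since $A\varphi=\sigma\varphi$ and $\|\varphi\|^2\le2N_cw^d$,

$$f^\top A^{-1}f\ge\frac{(f^\top\varphi)^2}{\sigma\|\varphi\|^2}\ge\frac{\mu\,\alpha^2}{4q\,\sigma N_cw^d}\,\|f\|^2.$$

Substituting $\mu$ and $\alpha$ gives (4.2). ∎

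### 4.2. Subdomains of fixed size

Let $s=1$ and $m\ge2$. The number of interface unknowns of a subdomain is

$$q_m=|\partial\Omega_i|=m^d-(m-2)^d.$$

This is the exact threshold for scalability with disjoint supports. In this subsection, constants may also depend on $m$ and $\rho$.

**Theorem 4.5.** *Let a rule of horizon $\rho$ have disjoint supports. If $\dim Z_i(A_1)<q_m$ for at least $\theta N$ subdomains, then some $A\in\mathcal G$ satisfies*

$$\kappa(A,\mathcal S(A))\ge c\,\theta\Lambda.$$

*Conversely, there is a rule of horizon one, with disjoint supports and $q_m$ vectors per subdomain, for which $\kappa\le k_c+1$ for every SPD matrix whose graph is contained in the grid.*

*Proof.* The functions on a cell that are harmonic at its interior points form a space of dimension $q_m$. Each extends to a function harmonic at the interior points of $U_i^r$; cf. [11]. Indeed, enlarge the box by one layer on one face. Every point that becomes interior has exactly one new neighbor, and the equation at that point determines the value at this neighbor. Set the other new values to zero, and repeat.

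Extending an orthonormal basis gives a probe with $F=\Omega_i$, size $q_m$, and growth depending only on $d,m,\rho$. At least $\theta N$ cells are deficient. The first claim follows from Proposition 4.4, Lemma 2.3, and (2.2).

For the converse, let $Z_i(A)$ consist of the vectors $v$ supported in $\Omega_i$ for which $Av$ vanishes at the interior points of $\Omega_i$. Then $\mathbb R^n$ is the $A$-orthogonal sum of $\mathcal S(A)$ and the spaces of vectors supported in the interiors of the subdomains. Hence $\lambda_{\min}(M_2^{-1}A)\ge1$, while $\lambda_{\max}(M_2^{-1}A)\le k_c+1$. ∎

A large condition number could be caused by a few outlying eigenvalues that CG removes quickly. The next theorem shows that the iteration itself is slow.

**Theorem 4.6.** *Let $\sigma=(Lm)^{-2}$ and let $8$ divide $L$. Let a rule of horizon $\rho$ have disjoint supports, with $\dim Z_i(A_1)<q_m$ for all $i$. There are $A\in\mathcal G$ and $b\ne0$ such that CG for (1.1), preconditioned by $M_2$ and started at zero, satisfies in exact arithmetic*

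$$\|x-x_j\|_A\ge\tfrac1{10}\|x\|_A\qquad\text{for all }j\le c\,N^{1/d}/\ln N.$$

*Proof.* After decreasing $c$, we may assume that $L$ is large. All cells are deficient for the probe of Theorem 4.5. Choose a maximal set of cells, called centers, at mutual distances greater than $2r$. Define $\varphi$ on $U_i^r$ as in Lemma 4.3 for each center $i$, and set $\varphi=1$ elsewhere. Let $A=A_\varphi$, and note that $\|A\|\le C$.

*Step 1: the coarse matrix is well conditioned.* Let $v=\varphi z\in\mathcal S(A)$. For a center $i$, let $\bar z$ be the mean of $z$ on $U=U_i^{2r}$. Since $f_i^\top v=0$, (4.1) gives

$$\alpha q_m^{-1/2}|\bar z|\le|\bar z\,f_i^\top\varphi|=\big|f_i^\top\big(\varphi(z-\bar z)\big)\big|\le C\|I_U(z-\bar z)\|.$$

By (2.6), $\|I_Uv\|^2\le CE_U(z)$. These cubes cover the grid with bounded overlap, so (2.4) yields $\|v\|^2\le Cv^\top Av$. Choose the columns of $R_0^\top$ orthonormal, each supported in one cell. Then $A_c=R_0AR_0^\top$ has its spectrum in $[c,\|A\|]$.

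*Step 2: the iterates spread slowly.* Number the cells from $0$ to $L-1$ in each direction. Let $X_0$ and $X_1$ be the unions of the cells whose first index lies in $[0,L/2)$ and $[5L/8,7L/8)$, respectively. Take $b=I_{X_0}\varphi$.

Let $t(i)$ be the distance from cell $i$ to $X_0$. For $0<a\le1$, let $D$ be the diagonal matrix equal to $e^{at(i)}$ on $\Omega_i$. If a matrix $G$ couples only cells at distance at most $l$, then

$$\|DGD^{-1}\|\le(2l+1)e^{al}\|G\|. \tag{4.3}$$

To see this, partition $G$ into blocks according to the values of $t$. It has at most $2l+1$ nonzero block diagonals, each of norm at most $\|G\|$, and conjugation multiplies each by at most $e^{al}$.

In the series

$$R_0^\top A_c^{-1}R_0=\|A\|^{-1}\sum_{l\ge0}R_0^\top\big(I-A_c/\|A\|\big)^lR_0,$$

the $l$th term couples only cells at distance at most $l$. By Step 1, its norm is at most $(1-c)^l$. The matrices $A$ and $M_1^{-1}$ have bounded norm and couple only cells at distance at most two. For a small fixed $a$, (4.3) therefore gives $\|DM_2^{-1}D^{-1}\|\le C$ and $\|DAD^{-1}\|\le C$.

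Let $\omega_1,\dots,\omega_j$ be the Ritz values at step $j$. Since $M_2^{-1}\succeq\|A\|^{-1}I$, they are at least $\sigma/\|A\|$. The CG iterate is

$$x_j=\sum_{l=1}^j\omega_l^{-1}\prod_{k<l}\big(I-\omega_k^{-1}M_2^{-1}A\big)M_2^{-1}b.$$

As $Db=b$ and $t\ge L/8$ on $X_1$, we obtain

$$\|I_{X_1}x_j\|\le e^{-aL/8}(C/\sigma)^{j+1}\|b\|\le0.01\,\|\varphi\|/\sigma\qquad\text{for }j\le cL/\ln L. \tag{4.4}$$

*Step 3: the solution is large on $X_1$.* The smallest positive eigenvalue of $\mathcal L$ is $4\sin^2(\pi/(Lm))\ge16\sigma$. By (2.4), the second eigenvalue of $A$ is at least $\sigma+16\sigma(0.9/1.1)^2\ge11\sigma$.

Write $b=\beta\varphi+b'$ with $b'\perp\varphi$. Then $\beta=\|b\|^2/\|\varphi\|^2\ge0.4$ and $\|b'\|^2=\beta(1-\beta)\|\varphi\|^2\le\|\varphi\|^2/4$. Also $\|I_{X_1}\varphi\|\ge0.4\|\varphi\|$. Hence

$$\|I_{X_1}x\|\ge\big(0.16-\tfrac1{22}\big)\|\varphi\|/\sigma\ge0.11\,\|\varphi\|/\sigma.$$

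Together with (4.4) and $A\succeq\sigma I$, this gives $\|x-x_j\|_A\ge0.1\|\varphi\|/\sqrt\sigma$. Finally, $\|x\|_A\le\|b\|/\sqrt\sigma\le\|\varphi\|/\sqrt\sigma$. ∎

### 4.3. Arbitrary subdomain size, support, and horizon

We return to general $s$ and to constants that depend only on $d$ and $\nu$. We need probes whose growth does not depend on the size of a cell.

**Lemma 4.7.** *Let $1\le p\le w$ be an integer, and let $F$ be the face $x_d=0$ of the cell $\{0,\dots,w-1\}^d$. There is a probe on $F$ of size $p^{d-1}$ and growth at most $(\rho+1)^{Cp}$.*

*Proof.* Consider the polynomials in $d-1$ variables of degree less than $p$ in each variable. They form a space of dimension $p^{d-1}$, and restriction to $F$ is injective. Let $g$ belong to a basis that is orthonormal on $F$. Put $H=(r+1)w$ and $H'=(2+\sqrt{2d})H$. It suffices to extend $g$ harmonically to the integer points of $[-H,H]^d$ with the required bound.

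We first bound $g$ on the complex polydisc of radius $H'$. Let $\ell=\lfloor w/p\rfloor\ge w/(2p)$. The face contains $\ell^{d-1}$ disjoint tensor grids with $p$ points per direction and spacing $\ell$. On one of them,

$$|g|^2\le\ell^{-(d-1)}\le(2p)^{d-1}/|F|.$$

In one variable, the sum of the moduli of the Lagrange polynomials of such a grid, on the disc of radius $H'$, is at most

$$\sum_{j=0}^{p-1}\frac{(2H')^{p-1}}{\ell^{p-1}j!\,(p-1-j)!}=\frac{(4H'/\ell)^{p-1}}{(p-1)!}\le(Cr)^p.$$

Tensor interpolation shows that $|g|\le G:=(\rho+1)^{Cp}|F|^{-1/2}$ on the polydisc.

Let $\mathcal L'$ be the graph Laplacian of $\mathbb Z^{d-1}$, and let $T_k$ be the Chebyshev polynomials. Define

$$h(\cdot,t)=T_{|t|}\big(I+\tfrac12\mathcal L'\big)g=\sum_{j\ge0}c_j(t)(\mathcal L')^jg,\qquad c_j(t)=\frac1{(2j)!}\prod_{l=0}^{j-1}(t^2-l^2).$$

Then $h(\cdot,0)=g$, and the three-term recurrence shows that $h$ is harmonic on $\mathbb Z^d$. For integer $t$ we have $0\le c_j(t)\le t^{2j}/(2j)!$.

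Up to sign, $(\mathcal L')^jg$ is a sum of $(d-1)^j$ iterated second differences. Such a term vanishes unless fewer than $p/2$ second differences are taken in each direction. At a point of $[-H,H]^{d-1}$, each remaining term is an average of a derivative of order $2j$ over points of $[-2H,2H]^{d-1}$. Cauchy's estimate with radius $\sqrt{2d}\,H$ gives

$$|(\mathcal L')^jg|\le(d-1)^j(2j)!\,(2dH^2)^{-j}G.$$

Hence $|h|\le G\sum_j2^{-j}=2G$ on $[-H,H]^d$. ∎

**Theorem 4.8.** *Let $1\le p\le sm$ be an integer. Suppose that a rule of horizon $\rho$, whose supports need not be disjoint, satisfies*

$$\dim\mathcal S(A_1)\le\tfrac12\,3^{-d}p^{d-1}N/s^d. \tag{4.5}$$

*Then, with a constant $C_1\ge1$ depending only on $d$, some $A\in\mathcal G$ satisfies*

$$\kappa(A,\mathcal S(A))\ge\frac{m\Lambda}{s(\delta+1)}\,(\rho+1)^{-C_1p}.$$

*Proof.* Choose a basis of $\mathcal S(A_1)$ from the union of the $Z_i(A_1)$. Each basis vector meets at most $3^d$ cells. Hence

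$$\sum_i\dim I_{\Omega_i}\mathcal S(A_1)\le3^d\dim\mathcal S(A_1)\le\tfrac12p^{d-1}N_c.$$

At least half of the cells are therefore deficient for the probe of Lemma 4.7. Since $|F|=w^{d-1}$, Proposition 4.4 gives $A\in\mathcal G$ and a nonzero $f\perp\mathcal S(A)$, supported in $\Sigma$, with

$$f^\top A^{-1}f\ge(\sigma w)^{-1}(\rho+1)^{-Cp}\|f\|^2. \tag{4.6}$$

Now use $(\sigma w)^{-1}=m\Lambda/s$, Lemma 2.3, and (2.2). ∎

The loss cannot be repaired by a different bounded smoother or by adding more levels.

**Corollary 4.9.** *Under assumption (4.5), there is $A\in\mathcal G$ with the following property. Let $M$ be SPD with*

$$I-M^{-1}A=(I-S_kA)\cdots(I-S_1A).$$

*Suppose that each $S_l$ either satisfies $\|S_l\|\le\beta$, or has the form $R_0^\top G_lR_0$ and satisfies $\|I-S_lA\|_A\le1$. The $S_l$ may depend on all of $A$. Then*

$$\|I-M^{-1}A\|_A\ge1-C(d,k,\beta)\,\sigma w\,(\rho+1)^{Cp}.$$

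*Proof.* Take $A$ and $f$ from (4.6). Put $y_0=0$ and $y_l=(I-S_lA)y_{l-1}+S_lf$, so that $y_k=M^{-1}f$. For a step of the second kind, $S_lf=0$ and $f^\top S_l=0$. Since $\|A\|\le C$, induction gives $\|y_l\|_A\le C(d,k,\beta)\|f\|$, and hence a bound of the same form for $\|f-Ay_l\|$. Therefore

$$f^\top M^{-1}f=\sum_{l=1}^kf^\top S_l(f-Ay_{l-1})\le C(d,k,\beta)\|f\|^2.$$

Division by (4.6) bounds $\lambda_{\min}(M^{-1}A)$ from above. ∎

For example, take $m=1$ and a Galerkin multigrid hierarchy whose $\ell$th space has dimension $O(2^{-\ell d}n)$. Suppose that this space is built by a rule of fixed horizon on cells of side proportional to $2^\ell$. Then (4.5) holds for some fixed $p$ and $\ell$. Any V- or W-cycle with a fixed number of bounded smoothing steps and nonexpansive coarse corrections therefore has convergence factor at least $1-O(\sigma)$ on some member of $\mathcal G$.

*Remark 4.10.* The distribution in Proposition 4.4 does not depend on the rule. This extends the lower bounds of Theorems 4.5 and 4.8 in two ways.

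- Consider a randomized rule that always obeys the dimension assumption. By averaging, there is a fixed matrix on which the lower bound holds with probability at least $1-e^{-\mu/8}$.
- Let an observer who knows all of $A$ broadcast $k<\mu/8$ bits to the cells. This selects one of $2^k$ rules. If each obeys the dimension assumption, a union bound gives one matrix on which the lower bound holds for all of them.

With the other parameters fixed, $\mu$ is proportional to $N$. A few global norms or inner products in floating-point precision thus do not remove the obstruction.

*Remark 4.11.* Suppose that a rule commutes with positive diagonal scaling, that is, $\mathcal S(\Phi A\Phi)=\Phi^{-1}\mathcal S(A)$. Its condition numbers for $A_\varphi$ and $\Phi A_\varphi\Phi$, where $\Phi=\operatorname{diag}(\varphi)$, are then equal. By (2.4), the latter is an ordinary reaction-diffusion matrix with conductances in $[0.81,1.21]$. For such rules, the lower bounds on $\kappa$ hold on these matrices as well.

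## 5. The sharp dimension bound

We now show that the minimal rule of section 3 matches Theorem 4.8. The following lemma is a discrete counterpart of the width estimates in [6, 10], with the size of the window made explicit.

**Lemma 5.1.** *Let $A\in\mathcal D$, and let $1\le t\le\rho$ and $p\ge1$ be integers. Let $\mathcal H$ be the space of vectors $z$ for which $A(\varphi z)$ vanishes on $U_i^t$. There is a space $Y_i$ of vectors supported in $\Omega_i$, with $\dim Y_i\le C\min\{p,w\}^{d-1}$, such that*

$$\min_{y\in Y_i}E_{\Omega_i}(z-y)\le C(t+1)^{-cp}\,w^{-2}\,\|I_{U_i^t}z\|^2\quad\forall z\in\mathcal H.$$

*Proof.* If $p>w$, take $Y_i=I_{\Omega_i}\mathcal H$. Its elements are determined by their values on $\partial\Omega_i$, so its dimension is at most $2dw^{d-1}$. Assume from now on that $p\le w$.

Write $Q^{+g}$ for a cube $Q$ enlarged by $g$ layers. Suppose that $Q^{+g}\subset U_i^t$, and let $\eta_x=\max\{0,1-\operatorname{dist}_\infty(x,Q)/g\}$. For $z\in\mathcal H$ we have $(\varphi\eta^2z)^\top A(\varphi z)=0$. By (2.5) and (2.3), with $(z,\eta)$ in place of $(\varphi,z)$,

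$$(\varphi\eta z)^\top A(\varphi\eta z)=\sum_{xy}a_{xy}z_xz_y(\eta_x-\eta_y)^2.$$

This gives the Caccioppoli inequality

$$E_Q(z)\le Cg^{-2}\|I_Vz\|^2,\qquad V=(Q^{+g}\setminus Q)\cup\partial Q. \tag{5.1}$$

Set $Q_0=\Omega_i$. If $Q_j$ has side $\ell_j$, put $g_j=\lceil\ell_j/p\rceil$ and $Q_{j+1}=Q_j^{+2g_j}$. Then $\ell_{j+1}\le(1+8/p)\ell_j$. For $k=\lfloor(p/8)\ln(t+1)\rfloor$, we obtain $\ell_k\le(t+1)w$. We can therefore apply (5.1) to $Q_k$ with $g=\lceil tw/2\rceil$, which gives

$$E_{Q_k}(z)\le Cw^{-2}\|I_{U_i^t}z\|^2. \tag{5.2}$$

Fix $j<k$ and $0<\varepsilon<1$. Cover the shell $V$ associated with $Q_j$ and $g_j$ by the cubes that meet it in a tiling of side $\max\{1,\lfloor\varepsilon g_j\rfloor\}$. These cubes lie in a shell of thickness at most $3g_j$ inside $Q_{j+1}$. Their side is at least $\varepsilon g_j/2$ and $\ell_j\le pg_j$, so their number is at most $C\varepsilon^{-d}p^{d-1}$.

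If $z$ has mean zero on each of them, (2.6) gives $\|I_Vz\|^2\le C\varepsilon^2g_j^2E_{Q_{j+1}}(z)$. When their side is one, this holds because $z$ vanishes on $V$. Fix $\varepsilon$ small enough. By (5.1),

$$E_{Q_j}(z)\le\tfrac14E_{Q_{j+1}}(z)$$

on a subspace of $\mathcal H$ of codimension at most $n_0=\lceil Cp^{d-1}\rceil$.

Let $\mathcal H_j$ be the Hilbert space obtained from $\mathcal H$ and the seminorm $E_{Q_j}^{1/2}$ by factoring out the null space. The natural map $\mathcal H_{j+1}\to\mathcal H_j$ is a contraction with at most $n_0$ singular values above $1/2$. The product of its $2n_0$ largest singular values is thus at most $2^{-n_0}$. This product is submultiplicative, being the norm of an exterior power. Hence the square of the $2n_0$th singular value of $\mathcal H_k\to\mathcal H_0$ is at most $2^{-k}$.

Let $Y_i$ be spanned by the restrictions to $\Omega_i$ of representatives of the first $2n_0$ left singular vectors, or of all of them if there are fewer. Then $\min_{y\in Y_i}E_{\Omega_i}(z-y)\le2^{-k}E_{Q_k}(z)$. The claim follows from (5.2) and the choice of $k$. ∎

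**Theorem 5.2.** *In the setting of section 4, put*

$$P=\min\Big\{sm,\ \frac{\ln\Lambda}{\ln(\rho+1)}\Big\},\qquad k_*=1+\frac{P^{d-1}}{s^d}.$$

*There are constants $C_0,C,c$, depending only on $d$ and $\nu$, for which the following holds.*

1. *There is a rule of horizon $\rho$, with disjoint supports, such that $\kappa(A,\mathcal S(A))\le C_0m$ for every $A\succeq\sigma I$ whose graph is contained in the grid. For every $A\in\mathcal D$, it satisfies*
$$\dim\mathcal S(A)\le Ck_*N.$$

2. *Let $\delta\le1$. Every rule of horizon $\rho$ with $\kappa(A,\mathcal S(A))\le C_0m$ on $\mathcal G$ satisfies*
$$N+\dim\mathcal S(A_1)\ge ck_*N.$$
*This remains true under the weaker guarantee $\kappa\le C_0m\sqrt\Lambda$.*

*Proof.* Put $t=\lceil\rho/2\rceil$. Divide the cell indices in each direction into intervals of length $t$, with at most one shorter interval. Let the clusters be the resulting boxes, and set $W_J=\bigcup_{i\in J}U_i^t$. For $i\in J$ we have $W_J\subset U_i^{2t-1}\subset U_i^\rho$. The minimal rule for these windows thus has horizon $\rho$.

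For matrices whose graph is contained in the grid, each $\overline W_J$ meets a bounded number of the others. Hence $\chi\le C$. Take $\tau=C'm$, with $C'$ fixed below. Theorem 3.3 gives $\kappa\le C_0m$.

To bound the dimension, it suffices to exhibit one small $\tau$-filtering family for $A\in\mathcal D$. This family may use $\varphi$, although the rule does not know it. With $c$ from Lemma 5.1, choose

$$p=\Big\lceil\frac1c\Big(d+\frac{\ln\Lambda}{\ln(t+1)}\Big)\Big\rceil,\qquad\text{so that}\quad t^d(t+1)^{-cp}w^{-2}\le\sigma.$$

Let $Z_i$ be spanned by $\varphi Y_i$ and by the $s^d$ vectors $I_Q\varphi$, where $Q$ runs over the subdomains in $\Omega_i$.

Fix $J$ and write $W=W_J$. Decompose $u=u'+u''$ with $u'=R_W^\top(R_WAR_W^\top)^{-1}R_WAu$. Then $R_WAu''=0$. By the first assertion of Lemma 3.1,

$$u^\top\tilde A_Wu=u'^\top Au'+u''^\top\tilde A_Wu''\ge u'^\top Au'+\sigma\|I_Wu''\|^2.$$

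Put $z'=u'/\varphi$ and $z''=u''/\varphi$. Lemmas 2.2 and 5.1, together with $|J|\le t^d$, give

$$\begin{aligned}\sum_{i\in J}\operatorname{dist}_B(I_{\Omega_i}u,Z_i)^2&\le Cm\sum_{i\in J}\Big(E_{\Omega_i}(z')+\min_{y\in Y_i}E_{\Omega_i}(z''-y)\Big)\\&\le Cm\Big(u'^\top Au'+t^d(t+1)^{-cp}w^{-2}\|I_Wu''\|^2\Big)\\&\le C'm\,u^\top\tilde A_Wu.\end{aligned}$$

This fixes $C'$ and shows that the family is $\tau$-filtering. Since $t+1\ge\sqrt{\rho+1}$, we have $\min\{p,w\}\le C(1+P)$. Hence $\dim Z_i\le Cs^dk_*$. The minimal rule uses no more vectors in any cluster, which proves the first assertion.

For the second assertion, let $C_2\ge1$ be a large constant. If $P^{d-1}\le C_2s^d$, then $k_*\le1+C_2$ and the claim is immediate. Otherwise $s\le P\le\log_2\Lambda$ and $P\ge C_2^{1/(d-1)}$. For $C_2$ large enough, this implies

$$2C_0s<\Lambda^{1/4},\qquad p:=\lfloor P/(4C_1)\rfloor\ge1.$$

Moreover, $p\le sm$ and $(\rho+1)^{C_1p}\le\Lambda^{1/4}$. If (4.5) held, Theorem 4.8 would give a matrix in $\mathcal G$ with

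$$\kappa\ge\frac{m\Lambda^{3/4}}{2s}>C_0m\sqrt\Lambda,$$

contrary to the guarantee. Thus (4.5) fails, and $\dim\mathcal S(A_1)\ge cP^{d-1}N/s^d$. ∎

**Corollary 5.3.** *Let $\sigma=(Lm)^{-2}$, $\delta\le1$, and $m\ge\ln N$. Consider the rules that guarantee $\kappa\le C_0m$ on $\mathcal G$, and count their vectors in the worst case over $\mathcal G$. As $N\to\infty$, the following holds.*

1. *For $s=1$ and fixed $\rho$, the least average number of vectors per subdomain is of order $(\log N)^{d-1}$.*
2. *For $s=1$, a bounded average is possible if and only if $\rho\ge N^{\varepsilon}$ for some fixed $\varepsilon>0$.*
3. *For fixed $\rho$, a bounded average is possible if and only if $s\ge\varepsilon(\log N)^{1-1/d}$ for some fixed $\varepsilon>0$.*

*Proof.* Here $\Lambda=N^{2/d}$, and $P$ is of order $\ln N/\ln(\rho+1)$. Apply Theorem 5.2. ∎

## 6. Conclusion

For coarse vectors supported in disjoint cells and guarantees in the block Jacobi norm, the filtering framework of [1] describes every local construction that is robust for all $A\succeq\sigma I$. The splitting that decides the dimension is the shifted lower splitting.

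On periodic grids, no rule of fixed horizon and support matches the one vector per subdomain that suffices when the lowest eigenvector is known. With subdomains of fixed size and disjoint supports, scalability on $\mathcal G$ requires asymptotically the whole interface. Theorem 5.2 gives the cost for all subdomain sizes, supports, and horizons when the overlap is minimal. A smaller robust coarse space requires additional information, as in GenEO, a narrower class of matrices, or a global setup.

Two questions remain. We have not determined whether the coloring factor in Theorem 3.3 is necessary, and we have not treated the sharp dimension for systems such as elasticity.
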